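# Matching the Best Online Hypothesis with Tangent Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *tangent averaging*, an online-to-batch conversion that competes with the true risk of the best hypothesis the online algorithm constructs. Validation gives such a guarantee at a cost quadratic in the number of examples $m$. For smooth convex losses, tangent averaging attains the same $\tilde O(m^{-1/2})$ excess risk in one pass, with $O(m)$ vector operations and $O(\log m)$ stored vectors. It needs no regret bound and no knowledge of the geometry of the problem. For the hinge loss, its excess risk is $\tilde O(m^{-1/3})$ after one pass and $\tilde O(m^{-1/2})$ after $O(\log\log m)$ passes. We also prove two lower bounds for one-pass conversions that work through linear combinations and inner products. With polylogarithmic memory, the exponent $1/3$ is optimal. A conversion that must output one of the online hypotheses needs nearly linear memory to match validation.

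## 1 Introduction

An online learning algorithm that processes a long sequence of examples leaves behind an equally long sequence of hypotheses. When the examples are drawn i.i.d., some of these hypotheses generalize well and others do not. An *online-to-batch conversion* turns the sequence into one output hypothesis. Ideally, its output is as good as the best member of the sequence, and it costs about as much as the online algorithm itself. Existing techniques give up one of these two goals.

The *validation* technique [16] meets the first. It evaluates every hypothesis on held-out data and comes within $O(\sqrt{\log (m)/m})$ of the smallest risk in the sequence. However, it takes order $m^2$ loss evaluations and stores order $m$ hypotheses or examples. The refinement in [7] also takes quadratic time. Aggregation methods achieve faster rates for strongly convex losses [9], but they too evaluate every candidate on every example. Streaming bandit algorithms store very few candidates, but spend order $1/\epsilon^2$ examples per candidate to reach accuracy $\epsilon$ [3].

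Averaging [7] and the longest survivor technique [13] meet the second goal. Each is suited to a different kind of online algorithm. Dekel and Singer [11] proposed choosing the ensemble from the data, and Dekel's *cutoff averaging* [10] does so on-the-fly with $O(\sqrt m)$ stored vectors. The aim stated in [10] is to get the benefit of a single good hypothesis when there is one, and of an ensemble otherwise, without paying for validation. That aim is our starting point. Cutoff averaging sees only the online losses, so it cannot recognize an excellent hypothesis that is replaced after a few rounds. Later conversions give guarantees in terms of regret [8, 15]. The recent technique of Bhaskara et al. [5] improves on a random iterate by a term that grows with the variance of the risks along the sequence. None of these guarantees a risk close to that of the best hypothesis.

The two goals seem incompatible, since linear time allows only a constant number of loss evaluations per hypothesis. Convexity provides a way around this. The tangent plane of the risk at one point lies below the risk everywhere. It can be estimated from many examples and stored as one vector, and then one inner product tests a hypothesis against all of those examples. The test either certifies that the hypothesis is not much better than our current average, or shows that mixing it into the average lowers the risk. The difficulty is that the average may move order $m$ times, and every move requires a new tangent plane.

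We show how to maintain all of these tangent planes with $m$ examples in total. Let $R^\star$ be the smallest risk in the sequence. For smooth convex losses, tangent averaging attains risk
$$R^\star+\tilde O\big(\sqrt{R^\star/m}+1/m\big)$$
in one pass, in linear time and with $O(\log m)$ stored vectors. For linear predictors with a convex Lipschitz loss, $p$ passes give excess risk $\tilde O(m^{-(1-3^{-p})/2})$. To our knowledge, no earlier linear-time conversion guarantees an excess risk over $R^\star$ that tends to zero for an arbitrary online algorithm.

The closest algorithms come from stochastic optimization. Variance-reduced Frank–Wolfe methods [14, 19] compete with the entire convex hull of the sequence, using $\tilde O(1/\epsilon^2)$ stochastic gradients and $O(1/\epsilon)$ linear minimizations. Each minimization is a sweep over all the hypotheses, so accuracy $m^{-1/2}$ takes $\sqrt m$ sweeps. We have only one sweep. We borrow several tools from this literature:

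- Accepting any sufficiently good direction, rather than the best one, is the idea of lazy conditional gradients [6].
- Recursive gradient estimates appear in [12], and are arranged on a binary tree in [2].
- Bounding variance by a Bregman divergence, and pulling iterates toward an anchor, are used in [1].
- Our nested interpolation has the form of the multilayer version [17] of Lookahead [20].

Our main new observation is that nested interpolation lets the decrease in risk pay for the estimation at all time scales together, whatever the order of the hypotheses.

Sec. 2 fixes the setting. Sec. 3 describes tangent averaging and proves its risk bounds. Sec. 4 states the lower bounds and discusses what remains open. The appendix proves the main lemma and the lower bounds.

## 2 Preliminaries

Hypotheses are vectors in $\mathbb R^d$, and examples $z=(x,y)$ are drawn independently from a distribution $\mathcal D$. The loss $\ell(w;z)$ is convex in $w$, and the risk is $R(w)=\mathbb E\,\ell(w;Z)$. We are given $m\ge4$ examples. The online algorithm receives $N=\lfloor m/2\rfloor$ of them and constructs hypotheses $h_1,\dots,h_N$, whose risks we assume are finite. It need not be conservative or have small regret. Define
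$$R^\star=\min_{t\le N}R(h_t),\qquad \mathcal C=\mathrm{conv}\{h_1,\dots,h_N\}.$$

The other examples are used by the conversion. In a *one-pass* conversion, each arriving example is sent either to the online algorithm or to the conversion, and is then discarded. The destination is chosen before the example is seen. The process therefore has the same distribution as one in which the two parties read from independent i.i.d. sequences. This allows us to condition on $h_1,\dots,h_N$ throughout the analysis.

For a differentiable loss, define the tangent at $w$ and the Bregman divergence by
$$T_{w,z}(u)=\ell(w;z)+\langle\nabla\ell(w;z),u-w\rangle,\qquad D_z(u,w)=\ell(u;z)-T_{w,z}(u).$$
Let $T_w$ and $D$ denote their expectations over $z$. The function $T_w$ is affine, $T_w\le R$, and $T_w(w)=R(w)$. An affine function is stored as one vector and one number.

For $H\ge1$, we call the problem *$H$-smooth* if for almost every $z$ there is a seminorm $\|\cdot\|_z$ such that
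$$D_z(u,w)\le\tfrac H2\|u-w\|_z^2\ \text{ for all }u,w\in\mathbb R^d,\qquad \|h_t-h_{t'}\|_z\le1\ \text{ for all }t,t'.\tag{1}$$
The conversion knows $H$ but not the seminorms. This covers losses that are smooth in any norm in which the online hypotheses are bounded.

It also covers linear prediction with bounded predictions. Suppose that $\ell(w;z)=\phi(\langle w,x\rangle,y)$ with $0\le\phi''\le b$, as for the logistic and squared losses. If the predictions of the online hypotheses lie in an interval of length $B$, take $\|v\|_z=|\langle v,x\rangle|/B$ and $H=\max\{1,bB^2\}$. The dimension and the Euclidean norms of $h_t$ and $x$ play no role.

Given a confidence parameter $\delta\in(0,1)$, we set
$$J=\lfloor\log_2m\rfloor+1,\qquad \theta=\frac1{2J},\qquad \Lambda=\Big\lceil\ln\frac{3m^3}{\delta}\Big\rceil,\qquad Q=1440J^3\Lambda .$$
The notation $\tilde O$ hides powers of $\log(m/\delta)$. For an integer $s\ge1$, let $2^{\nu(s)}$ be the largest power of two that divides $s$, and let $\pi(s)=s-2^{\nu(s)}$. The *chain* of $s$ is $s,\pi(s),\pi(\pi(s)),\dots,0$. If $s\le m$, it has at most $J$ nonzero members.

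## 3 Tangent Averaging

The core of the technique is the screening procedure in Fig. 1. It maintains a weighted average $w_s\in\mathcal C$ and an affine estimate $A_s$ of the tangent $T_{w_s}$. The index $s$ counts the changes made to the average. A hypothesis may cause several changes before it is dismissed, and the online algorithm waits in the meantime.

> **Input:** $w_0\in\mathcal C$, an affine function $A_0$, and $\epsilon\in(0,1]$. Set $s=0$.
>
> For each remaining online hypothesis $h$, repeat the following *step* as long as $A_s(h)<A_s(w_s)-3\epsilon$. Then *dismiss* $h$.
>
> 1. Set $s\leftarrow s+1$ and $v\leftarrow w_{s-1}+\frac\epsilon H(h-w_{s-1})$.
> 2. For $j=0,\dots,\nu(s)$, set $v\leftarrow(1-\theta)v+\theta w_{s-2^j}$. Then set $w_s\leftarrow v$.
> 3. Let $\hat V$ be the mean of $5HD_z(w_{\pi(s)},w_s)$ over $2^{\nu(s)+2}\Lambda$ fresh examples. Set $U=2\hat V+2^{\nu(s)+1}\epsilon^2$.
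> 4. Let $A_s$ be $A_{\pi(s)}$ plus the mean of $T_{w_s,z}-T_{w_{\pi(s)},z}$ over $\lceil12J^2\Lambda U/\epsilon^2\rceil$ fresh examples.
>
> **Output:** the *record*, namely the point $w_s$ for which $A_s(w_s)$ was smallest.

Figure 1: The screening procedure.

Line 1 moves toward $h$. Line 2 gives back a small part of the movement made over the last $1,2,4,\dots,2^{\nu(s)}$ steps. Line 3 measures how much the tangent has changed since step $\pi(s)$, and line 4 estimates that change.

Line 2 is what keeps the sample size small. Without it, $2^j$ steps are only guaranteed to lower the risk by order $2^j\epsilon^2/H$, whereas the divergence they create is only bounded by order $4^j\epsilon^2/H$. With it, a large divergence forces a large decrease in risk.

All the indices $s-2^j$ in line 2 belong to the chain of $s-1$. It therefore suffices to store the record and the pairs $(w_r,A_r)$ along the current chain, which takes $O(\log m)$ vectors. A step uses more examples than it performs interpolations. Hence the total work is a constant number of vector operations, loss evaluations and gradient evaluations per example and per hypothesis.

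**Theorem 1.** *Suppose that the problem is $H$-smooth, that $\ell\ge0$ everywhere, and that $\ell(h_t;z)\le1$ for all $t$. Let*
$$\kappa=\frac{4JQH}{m}=O\Big(\frac{H\log^4(m)\log(m/\delta)}{m}\Big).$$
*There is a one-pass conversion that stores $O(\log m)$ vectors, performs $O(m)$ vector operations and evaluations of the loss and its gradient, and outputs $\hat w\in\mathcal C$ such that, with probability at least $1-\delta$,*
$$R(\hat w)\le R^\star+14\sqrt{\kappa R^\star}+400\kappa .$$

The bound has the same form as the cutoff averaging bound [10, Thm. 2]. The average loss of the ensemble is replaced by the risk of the best hypothesis, and the total weight of the ensemble is replaced by $m$. This holds even if the best hypothesis is held for a single round.

The proof rests on the following lemma, which is proved in Appendix A.

**Lemma 1.** *Suppose that the problem is $H$-smooth and that $|A_0-T_{w_0}|\le\epsilon/2$ on $\mathcal C$. Run the screening procedure with an unlimited supply of examples. With probability at least $1-2m^2e^{-\Lambda}$, the following hold for every $s\le m$ that it reaches:*

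*(i) $|A_s-T_{w_s}|\le\epsilon$ on $\mathcal C$.*

*(ii) Steps $1,\dots,s$ use at most $QH\,(R(w_0)-R(w_s))/\epsilon^2$ examples in total.*

Part (i) justifies the dismissals. If $h$ is dismissed while $w_s$ is current, then
$$R(h)\ge T_{w_s}(h)\ge A_s(h)-\epsilon\ge A_s(w_s)-4\epsilon.\tag{2}$$
The record $\hat w$ satisfies $R(\hat w)\le\min_sA_s(w_s)+\epsilon$. Therefore
$$R(\hat w)\le R(h)+5\epsilon\ \text{ for every dismissed }h,\qquad R(\hat w)\le R(w_0)+2\epsilon.\tag{3}$$

*Proof of Thm. 1.* The conversion works in phases with levels $L=1,\frac12,\frac14,\dots$. Each phase starts from a point $w_0$ with $R(w_0)\le L$. In the first phase, $w_0=h_1$.

If $L<400\kappa$, the conversion stops and outputs $w_0$. Otherwise it sets $\epsilon=\sqrt{\kappa L}\le L/20$, takes $A_0$ to be the mean of $T_{w_0,z}$ over $\lceil49\Lambda H/\kappa\rceil$ fresh examples, and screens the hypotheses that have not yet been dismissed. Whenever a new $A_s$ is available, including $A_0$, it first checks whether
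$$A_s(w_s)\le L/2-\epsilon .$$
If so, the next phase starts from $w_s$. By Lemma 1(i), this point has risk at most $L/2$. If the hypotheses run out, the conversion outputs the record of the current phase. If the examples run out, it outputs its current point; we show below that this happens only on a failure event.

We first check the accuracy of $A_0$. Fix $u\in\mathcal C$ and let $g=\langle\nabla\ell(w_0;z),u-w_0\rangle$. Non-negativity and Eq. (1) give $0\le\ell(w_0;z)+tg+Ht^2/2$ for all real $t$. Hence $g^2\le2H\ell(w_0;z)$, which is the self-bounding property of smooth losses [18]. Since $\ell(w_0;z)\le1\le H$, we get $T_{w_0,z}(u)^2\le6H\ell(w_0;z)$. Thus $T_{w_0,z}(u)$ has variance at most $6HL$ and lies within $5H$ of its mean.

By Bernstein's inequality, $|A_0(u)-T_{w_0}(u)|\le\epsilon/2$ except with probability $2e^{-\Lambda}$. A union bound covers $u=h_1,\dots,h_N$. The error is affine, so this covers all of $\mathcal C$. Together with Lemma 1, each phase fails with probability at most $3m^2e^{-\Lambda}$. Since $400\kappa>2^{-J}$, there are at most $J\le m$ phases. They all succeed with probability at least $1-\delta$, and we assume this from now on.

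Next we count examples. In each phase $R(w_0)-R(w_s)\le L$, so the steps use at most $QHL/\epsilon^2=m/(4J)$ examples. In particular, no phase reaches step $m$. Computing $A_0$ also takes at most $QH/\kappa=m/(4J)$ examples. The total over all phases is at most $m/2$, as required.

Finally we bound the risk. If the conversion stops because $L<400\kappa$, then $R(\hat w)<400\kappa$. Otherwise, the best hypothesis was dismissed in some phase, with parameters $L$ and $\epsilon$. That phase had not ended at the time, so Eq. (2) gives
$$R^\star>L/2-5\epsilon\ge L/4 .$$
Hence $\epsilon\le2\sqrt{\kappa R^\star}$. If this phase was the last, Eq. (3) gives $R(\hat w)\le R^\star+5\epsilon$. If not, the last phase started from a point of risk at most $L/2$ and used a smaller accuracy parameter. Eq. (3) then gives $R(\hat w)\le L/2+2\epsilon\le R^\star+7\epsilon$. $\square$

We now turn to losses that are not smooth, such as the hinge loss. Here it helps to see the hypothesis sequence more than once. For $p\ge2$, a *$p$-pass* conversion sets aside $N$ examples and runs the online algorithm on them $p$ times, with the same random seed if it is randomized. Each of the other examples is still read only once.

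**Theorem 2.** *Let $\ell(w;z)=\phi(\langle w,x\rangle,y)$, where $\phi$ is convex and $1$-Lipschitz in its first argument. Suppose that $|\langle h_t-h_{t'},x\rangle|\le1$ almost surely, for all $t,t'$. Let $1\le p\le m$ and $\kappa_p=1728\,pQ/m$. There is a $p$-pass conversion that stores $O(\log m)$ vectors, performs $O(pm)$ vector operations, and outputs $\hat w\in\mathcal C$ such that, with probability at least $1-\delta$,*
$$R(\hat w)\le R^\star+\kappa_p^{(1-3^{-p})/2}.$$
*In particular, the excess risk is $\tilde O(m^{-1/3})$ for $p=1$, and it is at most $\sqrt{e\kappa_p}=\tilde O(m^{-1/2})$ for $p=\lceil\log_3\ln m\rceil$.*

*Proof.* We have $R(h_1)\le R^\star+1$, so we may assume that $\kappa_p<1$. Define $E_i=\kappa_p^{(1-3^{-i})/2}$. This sequence decreases from $E_0=1$ and satisfies $E_i^3=\kappa_pE_{i-1}$. We show that pass $i$ turns a point $w_0$ of excess risk at most $E_{i-1}$ into one of excess risk at most $E_i$. The first pass starts from $h_1$.

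Set $\epsilon=E_i/6$ and define
$$\phi_\epsilon(a,y)=\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}\phi(a+t,y)\,dt .$$
This function is convex and $1$-Lipschitz, its derivative is $(1/\epsilon)$-Lipschitz, and $\phi\le\phi_\epsilon\le\phi+\epsilon$. Let $R_\epsilon$ be the corresponding risk. We screen the sequence using the loss $\phi_\epsilon(\langle w,x\rangle,y)-\phi_\epsilon(\langle w_0,x\rangle,y)$. It satisfies Eq. (1) with $H=1/\epsilon$, and its risk differs from $R_\epsilon$ by a constant. For this loss, $|T_{w_0,z}|\le1$ on $\mathcal C$. By Hoeffding's inequality, a mean over $\lceil8\Lambda/\epsilon^2\rceil$ examples gives a valid $A_0$ except with probability $me^{-\Lambda}$.

Give the steps a total budget of $2QE_{i-1}/\epsilon^3=432Q/\kappa_p$ examples. If screening finishes within the budget, the pass returns the record. By Eq. (3), its risk is at most $\min_tR_\epsilon(h_t)+5\epsilon\le R^\star+E_i$.

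If instead some step $s$ would exceed the budget, the pass returns $w_s$, which is computed before that step draws any examples. In this case Lemma 1(ii) gives $R_\epsilon(w_0)-R_\epsilon(w_s)>2E_{i-1}$, and so
$$R(w_s)\le R_\epsilon(w_s)<R^\star+E_{i-1}+\epsilon-2E_{i-1}\le R^\star .$$

The sample used for $A_0$ is smaller than the budget, so the $p$ passes use at most $864pQ/\kappa_p=m/2$ examples. The total failure probability is at most $3pm^2e^{-\Lambda}\le\delta$. For the last claim, $\kappa_p\ge1/m$ and $3^{-p}\le1/\ln m$ imply that $\kappa_p^{-3^{-p}/2}\le\sqrt e$. $\square$

Neither proof uses how the candidates were generated, except that they are independent of the conversion's examples. After adding a constant to $\Lambda$, we may also insert every running average into the stream. With one more run of the online algorithm, to compute $\sum_th_t$, we may insert every suffix average as well. The output then competes with the true risk of the best of all these candidates.

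## 4 Lower Bounds and Conclusions

Tangent averaging outputs an ensemble although it competes with a single hypothesis, and its one-pass rate is slower for the hinge loss. We now show that both features are necessary.

An *$S$-register conversion* holds $S$ vectors, all initially zero. It can perform four operations:

- load the next instance into a register and read its label, at most $m$ times;
- load the next online hypothesis into a register;
- overwrite a register with a linear combination of the registers;
- read the inner product of two registers.

It eventually halts and outputs one register. Its randomness, running time and memory for scalars are unlimited. For linear predictors, this model includes averaging, longest survivor, cutoff averaging, suffix averaging and validation, each with its own value of $S$. A conversion may also run stochastic gradient descent on its own. One-pass tangent averaging has $S=O(\log m)$.

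**Theorem 3.** *There is a constant $c_0>0$ such that, for every sufficiently large $m$, the following hold in a suitable dimension.*

*(a) Let $S\le m/300$. For every $S$-register conversion that always outputs one of the online hypotheses, there is a squared-loss problem that satisfies the conditions of Thm. 1 with $H=2$ and on which, with probability at least $1/2$,*
$$R(\hat w)\ge R^\star+\frac{c_0}{\sqrt S\,\log m}.$$

*(b) Let $S\le m^{1/3}/128$. For every $S$-register conversion, there is a hinge-loss problem that satisfies the conditions of Thm. 2 and on which, with probability at least $1/2$,*
$$R(\hat w)\ge R^\star+\frac{c_0}{m^{1/3}\sqrt{S\log m}}.$$

A problem here consists of a distribution and an online algorithm. The online algorithms in the proof emit fixed sequences, so the bounds hold even if the conversion gets all $m$ examples.

The proof is in Appendix B. In part (b), the hypotheses arrive in $K\approx m^{1/3}$ windows of $K$ hypotheses each, and any window may be the last. A typical hypothesis can be kept for about $Sm/K^2$ examples, and only a $1/K$ fraction of these say anything about it. The conversion must therefore decide whether to keep it after $O(S)$ informative observations.

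For smooth convex losses, then, the accuracy of validation is available at the cost of averaging, up to logarithmic factors in accuracy and memory. An ensemble is essential for this: $O(\log m)$ registers suffice with one, and $\tilde\Omega(m)$ are needed without one. For the hinge loss and polylogarithmically many registers, the optimal one-pass excess risk is $\tilde\Theta(m^{-1/3})$. The rate $m^{-1/2}$ cannot be improved in general by any amount of computation. With two hypotheses and a loss that is linear between them, the problem includes finding the sign of a coin's bias.

Our results have several limits. The online algorithm is trained on half of the data, as in hold-out validation. Convexity is needed, so the zero-one loss is not covered. We have not optimized the constants or the logarithmic factors, and we report no experiments. Finally, Thm. 3 applies to the register model and to one pass. We do not know whether the exponents in Thm. 2 are optimal for fixed $p\ge2$.

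# Tangent Averaging: Technical Appendix

## A Proof of Lemma 1: Progress Pays for Estimation

We use Bernstein's inequality in the following form. Suppose that $n$ i.i.d. variables have variance at most $V$ and lie within $B$ of their mean. Then their average deviates from the mean by more than $t$ with probability at most $2\exp(-nt^2/(2V+2Bt/3))$.

The next lemma shows that one divergence controls both the cost of estimation and the gain from interpolation.

**Lemma 2.** *Let $a,b,u,v\in\mathcal C$. Then:*

*(1) $(T_{a,z}(u)-T_{b,z}(u))^2\le5HD_z(a,b)$.*

*(2) If $b=(1-\theta)v+\theta a$, then $R(a)-R(b)\ge(1-\theta)(R(a)-R(v))+\theta D(a,b)$.*

*Proof.* Write $D_z=D_z(a,b)$ and $g=\langle\nabla\ell(a;z)-\nabla\ell(b;z),u-a\rangle$, so that $T_{a,z}(u)-T_{b,z}(u)=D_z+g$. At the point $a+t(u-a)$, convexity and Eq. (1) give $T_{b,z}\le\ell\le T_{a,z}+Ht^2/2$. Thus $0\le D_z+tg+Ht^2/2$ for all real $t$, and $|g|\le\sqrt{2HD_z}$. Also $D_z\le H/2$, so $D_z\le\sqrt{HD_z/2}$. Adding the two bounds and squaring proves (1).

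For (2), since $T_b$ is affine,
$$R(b)=(1-\theta)T_b(v)+\theta T_b(a)\le(1-\theta)R(v)+\theta\big(R(a)-D(a,b)\big).$$
Rearranging gives the claim. $\square$

*Proof of Lemma 1.* A *block of level $j$* is a set of steps $I=\{s-2^j+1,\dots,s\}$ with $j\le\nu(s)$. Its start point is $a_I=w_{s-2^j}$. Its end point $b_I$ is the value of $v$ after iteration $j$ of line 2 in step $s$. By construction,
$$b_I=(1-\theta)v_I+\theta a_I,\tag{4}$$
where $v_I$ is the value of $v$ before that iteration. If $j=0$, then $v_I$ is the point computed in line 1. If $j\ge1$, then $I$ splits into a left block $I'$ and a right block $I''$ of level $j-1$. Since $\nu(s-2^{j-1})=j-1$, we have
$$a_{I'}=a_I,\qquad b_{I'}=a_{I''},\qquad b_{I''}=v_I.\tag{5}$$
All of these points are in $\mathcal C$. By Eqs. (4) and (5) and induction on $j$,
$$\|b_I-a_I\|_z\le2^j\epsilon/H.\tag{6}$$
The largest block that ends at step $s$ has start point $w_{\pi(s)}$ and end point $w_s$.

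*Accuracy.* Fix a step $s$ and condition on everything before its line 3. Write
$$\nu=\nu(s),\qquad B=2^{\nu+1}\epsilon,\qquad V_s=5HD(w_{\pi(s)},w_s).$$
By Eqs. (1) and (6), the variables averaged in line 3 lie in $[0,B^2]$. Their mean is $V_s$.

Every $X\in[0,1]$ satisfies $\mathbb Ee^{X}\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. The sample size $n=2^{\nu+2}\Lambda$ satisfies $B^2\Lambda/n=2^\nu\epsilon^2$. Markov's inequality therefore shows that, except with probability $2e^{-\Lambda}$,
$$V_s/2-2^\nu\epsilon^2\le\hat V\le2V_s+2^\nu\epsilon^2 .$$
On this event,
$$V_s\le U\le4V_s+2^{\nu+2}\epsilon^2.\tag{7}$$

Now condition also on line 3, and assume Eq. (7). For each $t$, Lemma 2(1) shows that $T_{w_s,z}(h_t)-T_{w_{\pi(s)},z}(h_t)$ has absolute value at most $B$ and variance at most $U$. Apply Bernstein's inequality with deviation $\epsilon/(2J)$. The denominator in the exponent is $2U+2B\epsilon/(3J)\le3U$. Hence the mean in line 4, evaluated at $h_t$, is accurate to within $\epsilon/(2J)$ except with probability $2e^{-\Lambda}$.

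Take a union bound over all $N$ hypotheses, including those that have not yet arrived, and over all steps $s\le m$. The failure probability is at most $m(2+2N)e^{-\Lambda}\le2m^2e^{-\Lambda}$. Outside this event, each increment is accurate on all of $\mathcal C$, because its error is affine. The error of $A_s$ is the error of $A_0$ plus at most $J$ such errors, one for each nonzero member of the chain of $s$. This proves (i).

*Progress.* Suppose that a step is taken from $w$ toward $h$. The test in Fig. 1 and part (i) give $T_w(h)-R(w)\le-\epsilon$. By Eq. (1),
$$R\big(w+\tfrac\epsilon H(h-w)\big)\le R(w)-\frac{\epsilon^2}H+\frac{\epsilon^2}{2H}=R(w)-\tau,\qquad\text{where }\tau=\frac{\epsilon^2}{2H}.$$
Let $P_I=R(a_I)-R(b_I)$ and $D_I=D(a_I,b_I)\ge0$. Lemma 2(2), with Eqs. (4) and (5), gives
$$P_I\ge(1-\theta)\tau+\theta D_I\ \text{ at level }0,\qquad P_I\ge(1-\theta)(P_{I'}+P_{I''})+\theta D_I\ \text{ at higher levels}.$$
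By induction, a block $I$ of level $j$ satisfies
$$P_I\ge(1-\theta)^{j+1}\Big(2^j\tau+\theta\sum_{\text{blocks }F\subseteq I}D_F\Big).$$
Here $j+1\le J$, so $(1-\theta)^{j+1}\ge1/2$.

The chain of $s$ partitions $\{1,\dots,s\}$ into blocks, and their values $P_I$ add up to $G=R(w_0)-R(w_s)$. Every block contained in $\{1,\dots,s\}$ lies within one of them. Therefore
$$G\ge\frac{s\epsilon^2}{4H}+\frac1{4J}\sum_{r=1}^sD(w_{\pi(r)},w_r).\tag{8}$$

*Cost.* Since $U\ge2^{\nu(r)+1}\epsilon^2$ in step $r$, that step uses at most $15J^2\Lambda U/\epsilon^2$ examples. By Eq. (7), this is at most $60J^2\Lambda(V_r/\epsilon^2+2^{\nu(r)})$. Eq. (8) gives
$$\sum_{r\le s}V_r\le20JHG,\qquad\sum_{r\le s}2^{\nu(r)}\le Js\le\frac{4JHG}{\epsilon^2}.$$
The first $s$ steps thus use at most $1440J^3\Lambda HG/\epsilon^2$ examples, which is (ii). $\square$

## B Proof of Thm. 3: Few Hypotheses Can Be Kept

We first prove a lemma about a restricted kind of conversion, then remove the restriction, and finally construct the two problems. The lemma uses the usual change-of-measure argument from bandit lower bounds [4]. Set
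$$\rho=\frac1{80\sqrt S},\qquad\beta=\frac1{5\sqrt{\ln m}}\le\frac14 .$$

Both problems have the following form. There are $KM$ *special* coordinates, indexed by $c=(i,k)$ with $i\le K$ and $k\le M$, and possibly some other coordinates. The hypotheses $h_{ik}$ arrive in lexicographic order, and those with the same $i$ form *window* $i$. The hypothesis $h_c$ equals $1$ in coordinate $c$ and $0$ in every other special coordinate.

The label is constant, and each instance has a random *type*. Given the type, each coordinate is either a constant in $[-1,1]$ or *noisy*. Only special coordinates can be noisy, each with probability at most $q$. A noisy coordinate $c$ equals $\beta\sigma_c\xi$, where $\xi$ is a fresh standard normal variable. Under $\mathbb P_0$, all the $\sigma_c$ equal $1$. Under $\mathbb P_c$, the single value $\sigma_c$ is changed to $1-\rho$.

A *split conversion* has $S$ primal registers, which hold linear combinations of hypotheses, and $S$ dual registers, which hold linear combinations of instances. It learns about the instances only through inner products between a primal and a dual register.

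Call a vector $w$ a *witness* for $c=(i,k)$ if
$$|w_c|\ge\tfrac14\sum_{k'}|w_{ik'}|>0 .$$
Call $c$ *alive* if the span of the primal registers contains a witness for it. Window $i$ *closes* when $h_{iM}$ has been loaded or the conversion halts, whichever happens first. Call $c$ *kept* if it is alive when its window closes. We need two facts.

First, at most $16S$ members of a window are alive at any one time. To see this, restrict the primal span to the coordinates of the window, and let $\Pi$ be the orthogonal projection onto the resulting subspace. If $c$ is alive, this subspace contains a unit vector whose coordinate $c$ is at least $1/4$, so $\Pi_{cc}\ge1/16$. The trace of $\Pi$ is at most $S$.

Second, if $c$ ceases to be alive after $h_c$ is loaded, it is never alive again. The span can grow only when a later hypothesis $h$ is loaded. Within the window of $c$, this $h$ is either zero or supported on a new coordinate, on which the old span vanishes. So if $w$ is in the old span and $w+\alpha h$ is a witness for $c$, then $w$ is a witness too. In particular, if the final primal span contains a witness for $c$, then $c$ was kept.

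**Lemma 3.** *If $M\ge128S$ and $qm\le3KM$, then for every split conversion there is a $c$ with $\mathbb P_c(c\text{ is kept})\le1/4$.*

*Proof.* Fix $c$, and consider a transcript that reveals the following information in order of time:

- the internal randomness of the conversion;
- for each instance loaded, its type and all its coordinates other than $c$;
- when $h_c$ is loaded, coordinate $c$ of each dual register;
- from then on, coordinate $c$ of each new instance.

The transcript ends when $c$ ceases to be alive or its window closes. Before $h_c$ is loaded, every primal register is zero in coordinate $c$. Hence the transcript determines the run up to its end, and in particular whether $c$ is kept.

For $\rho\le1/4$,
$$\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(0,(1-\rho)^2)\big)=\ln(1-\rho)+\frac1{2(1-\rho)^2}-\frac12\le3\rho^2 .$$
The first two items have the same conditional distribution under $\mathbb P_0$ and $\mathbb P_c$. The third consists of $S$ affine functions of the earlier noisy values of coordinate $c$. Their coefficients are determined by the transcript so far, and given that transcript the noisy values are still i.i.d. Gaussian. After orthonormalization, the third item amounts to at most $S$ such Gaussians. It therefore contributes at most $3\rho^2S$ to the divergence.

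Let $t_c$ be the number of instances loaded while $c$ is alive and its window has not closed. By the chain rule, the divergence of the transcript under $\mathbb P_0$ from the transcript under $\mathbb P_c$ is at most $3\rho^2(S+q\,\mathbb E_0t_c)$.

The first fact above gives $\sum_ct_c\le16Sm$. The average divergence over $c$ is thus at most
$$3\rho^2S\Big(1+\frac{16qm}{KM}\Big)\le\frac{147}{6400}.$$
The same fact shows that the average of $\mathbb P_0(c\text{ is kept})$ is at most $16S/M\le1/8$. By Pinsker's and Jensen's inequalities, the average of $\mathbb P_c(c\text{ is kept})$ is at most $1/8+\sqrt{147/12800}<1/4$. $\square$

*Proof of Thm. 3.* We make two changes to the instances.

First, we clip every noisy coordinate to $[-\frac12,\frac12]$. There will be at most $m$ special coordinates. The probability that clipping changes any of the $m$ instances is then at most $2m^2e^{-1/(8\beta^2)}$, which is below $1/16$ for large $m$.

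Second, we replace each instance $x$ and each hypothesis $h$ by
$$\tilde x=(\eta x,\zeta),\qquad\tilde h=(h/\eta,0).$$
Here $\zeta$ is a fresh standard normal vector in $\mathbb R^m$, and $\eta>0$ is small. The predictions of the hypotheses do not change. Every register of an $S$-register conversion now has the form
$$(w/\eta,0)+\sum_j\alpha_j\tilde x_j,\tag{9}$$
where $w$ is a linear combination of the hypotheses loaded so far and the coefficients $\alpha_j$ are known to the conversion. We call $w$ the primal part and $\sum_j\alpha_jx_j$ the dual part.

The inner product of two registers is determined by their primal parts, their coefficients, two primal–dual inner products, and the Gram matrix of the $\tilde x_j$. This matrix is $W+\eta^2(\langle x_j,x_{j'}\rangle)_{j,j'}$, where $W$ is the Gram matrix of the $\zeta_j$. The matrix $W$ is independent of the $x_j$ and has a density on the symmetric matrices. The $x_j$ are bounded, and translation is continuous in $L^1$. So for small $\eta$, depending only on $m$, replacing the Gram matrix by $W$ changes the distribution of the run by at most $1/16$ in total variation.

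After this replacement, the run can be simulated by a split conversion that draws $W$ itself. (If the simulated conversion gets answers on which it is undefined, it halts.) Take $c$ from Lemma 3, applied to this split conversion. The event that $c$ is kept does not depend on the hypotheses that follow its window. We may therefore replace them by any vectors that vanish on the special coordinates. On the modified problem with $\sigma_c=1-\rho$, the original conversion satisfies
$$\Pr(\text{the primal part of the output is a witness for }c)\le\tfrac14+\tfrac1{16}+\tfrac1{16}=\tfrac38.\tag{10}$$

*Part (a).* Take $K=1$, $M=N$ and $q=1$, so that Lemma 3 applies. All coordinates are special and noisy, the label is $0$, and $h_c$ is the basis vector $e_c$. The squared loss satisfies the conditions of Thm. 1 with $H=2$.

No clipping occurs when $|\xi|\le2$. Hence the risk of every other hypothesis exceeds that of $h_c$ by at least
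$$\rho\beta^2\,\mathbb E\big[\xi^2\mathbf 1\{|\xi|\le2\}\big]\ge\rho\beta^2/2 .$$
The $\zeta_j$ are almost surely linearly independent, so the output equals $\tilde h_c$ only if its primal part is $h_c$. By Eq. (10), this has probability at most $3/8$. Part (a) follows.

*Part (b).* Take $K=M=\lceil m^{1/3}\rceil$ and $q=1/(2K)$, so that Lemma 3 applies and $KM\le N$ for large $m$. In addition to the special basis vectors $e_{ik}$, there are basis vectors $e_0,f_1,\dots,f_K$. The label is $+1$.

Let $\mu$ be the expected absolute value of a clipped noisy coordinate with $\sigma=1$, and let $\mu-\Delta$ be the same quantity for $\sigma=1-\rho$. Then
$$\tfrac12\ge\mu\ge\Delta\ge\rho\beta\,\mathbb E\big[|\xi|\mathbf 1\{|\xi|\le2\}\big]\ge\rho\beta/2 .$$
The types are as follows.

| Type | Probability | Instance |
|---|---|---|
| $\mathsf A_k$, for each $k\le K$ | $1/(2K)$ | $e_0$, plus noise in coordinates $(1,k),\dots,(K,k)$ |
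| $\mathsf B$ | $1/4$ | $-e_0$ |
| $\mathsf C_i$, for each $i\le K$ | $\mu/(4K)$ | $f_i+\sum_ke_{ik}$ |
| $\mathsf O$ | $(1-\mu)/4$ | $0$ |

The hypotheses are
$$h_{ik}=e_0+\sum_{i'<i}f_{i'}+e_{ik}.$$
Let $i$ be the window of the index $c$ in Eq. (10). The online algorithm emits windows $1,\dots,i$ and then repeats $e_0$. On every instance, its predictions differ by at most $1$, as Thm. 2 requires. Adding up the hinge loss over the types gives
$$R(h_c)=r+\frac{\mu-\Delta}{4K},\qquad\text{where }r=\frac12+\frac{1-\mu}4+\frac{\mu(K-i)}{4K}.$$

Now let $w$ be any vector in the span of the emitted hypotheses. Write $a=\langle w,e_0\rangle$ and $n=\sum_k|w_{ik}|$. On type $\mathsf A_k$, the prediction is $a+Z_k$, where $Z_k$ is a sum of independent symmetric variables. Since $t_+=(t+|t|)/2$, the expected loss on this type is
$$\tfrac12(1-a)+\tfrac12\mathbb E|1-a-Z_k| .$$
A symmetric variable $Y$ satisfies $\mathbb E|t+Y|\ge\mathbb E|Y|$ for every constant $t$. Apply this to the term of $Z_k$ that comes from coordinate $(i,k)$, conditioning on the other terms. The types $\mathsf A_k$ then contribute at least $(1-a)/4+(\mu n-\Delta|w_c|)/(4K)$ to the risk in total.

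Type $\mathsf B$ contributes at least $(1+a)/4$. The vector $w$ vanishes on $f_i,\dots,f_K$ and on all later windows. Its loss is therefore at least $(1-n)_+$ on type $\mathsf C_i$, and equals $1$ on type $\mathsf O$ and on each type $\mathsf C_{i'}$ with $i'>i$. Altogether,
$$R(w)-R(h_c)\ge\frac{\mu(n-1)_++\Delta(1-|w_c|)}{4K}.$$
Suppose that $w$ is not a witness for $c$, so that $|w_c|\le n/4$. If $n\le2$, the numerator is at least $\Delta/2$. If $n>2$, it is at least $\Delta(n-1)+\Delta(1-n/4)\ge\Delta$. In both cases,
$$R(w)\ge R^\star+\frac{\Delta}{8K}.\tag{11}$$

It remains to account for the dual part of the output. On a fresh instance, the vector in Eq. (9) predicts
$$\langle w,x\rangle+\eta^2\sum_j\alpha_j\langle x_j,x\rangle+\Big\langle\sum_j\alpha_j\zeta_j,\zeta\Big\rangle .$$
Suppose first that $\|\alpha\|_2\le1/\eta$. The second term is then at most $\eta$ times a constant that depends only on $m$, so its absolute value is at most $\Delta/(16K)$ for small $\eta$. The third term is independent noise with mean zero, which cannot lower a convex risk. The output has risk at least $R(w)-\Delta/(16K)$.

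Suppose instead that $\|\alpha\|_2>1/\eta$. Let $\lambda$ be the smallest singular value of the matrix with columns $\zeta_1,\dots,\zeta_m$, which is positive almost surely. Type $\mathsf O$ has probability at least $1/8$, and on it the prediction is a centered Gaussian with standard deviation at least $\lambda/\eta$. The risk is therefore at least $\lambda/(24\eta)$. For small $\eta$, this quantity exceeds $3$ with probability at least $7/8$, whereas $R^\star\le2$.

Combining these two cases with Eqs. (10) and (11), with probability at least $1/2$ the excess risk is at least
$$\frac{\Delta}{16K}\ge\frac{\rho\beta}{32K}\ge\frac{c_0}{m^{1/3}\sqrt{S\log m}} .\qquad\square$$
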